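# A Short Derivation of an Approximate Bilinear Algorithm of Length 46 for 4 × 4 Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** — Smirnov showed, by a computer-generated table, that two 4 × 4 matrices can be multiplied by an arbitrary precision approximate (APA) bilinear algorithm of length 46. His algorithm has polynomial order 3 and 352 nonzero coefficients. We prove his result by a different algorithm, which is given by a few formulas and is verified by hand. It has length 46, polynomial order 3 and 305 nonzero coefficients, all of the form $\pm x^k$, and it is valid over every ring.

**Keywords:** matrix multiplication, approximate bilinear algorithm, border rank, aggregation.

## INTRODUCTION

Since Strassen's work [1], short bilinear algorithms for small matrices have served as building blocks for multiplying large ones. Bini et al. [2] found that such algorithms can be shortened by admitting an error that vanishes with a parameter $x$. We recall this notion for 4 × 4 matrices $A=(a_{kl})$, $B=(b_{kl})$ and $C=AB=(c_{kl})$. The entries of $A$ and $B$ are noncommuting indeterminates, and $x$ commutes with them. The symbol $O(x^k)$ denotes a polynomial in $x$ divisible by $x^k$.

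**Definition.** An *APA algorithm of length $T$* consists of Laurent polynomials $\alpha^t_{kl},\beta^t_{kl},\gamma^t_{kl}$ in $x$, for $1\le t\le T$, called its *coefficients*, such that

$$\sum_{t=1}^{T}\gamma^t_{mn}\Big(\sum_{k,l}\alpha^t_{kl}a_{kl}\Big)\Big(\sum_{k,l}\beta^t_{kl}b_{kl}\Big)=c_{mn}+O(x),\qquad 1\le m,n\le4 .$$

Its *polynomial order* is the least $h$ for which all the tensors $x^h\,\gamma^t\otimes\alpha^t\otimes\beta^t$ have polynomial entries.

Schönhage [3] obtained length 47. Smirnov announced length 46 in [4] and published the algorithm in [5], with polynomial order 3 and 352 nonzero coefficients out of 2208. This is still quoted as the best upper bound for the border rank of 4 × 4 matrix multiplication [6]. The only proof known to us is Smirnov's table. It came from numerical optimization, and checking it means checking the $16^3$ equations obtained by comparing coefficients in the definition. Some smaller algorithms of similar origin were explained geometrically by Landsberg and Ryder [7].

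**Theorem.** *There is an APA algorithm of length 46 and polynomial order 3 for multiplying 4 × 4 matrices over any ring. It has 305 nonzero coefficients, each of the form $\pm x^k$.*

The construction rests on the count $46=4\cdot9+3+3+1+3$. The upper left 3 × 3 block of $C$ is a sum of four outer products, each costing nine multiplications. We perturb these 36 multiplications so that they also carry the seven remaining entries of $C$. With one extra multiplication, an outer product yields $c_{44}$. With three extra multiplications, it yields a pair of entries from one column or one row, such as $c_{14},c_{24}$ or $c_{41},c_{42}$.

The last two entries, $c_{34}$ and $c_{43}$, share neither a row nor a column. We make them share a column by multiplying rows 3 and 4 of $A$ by the single vector

$$(\text{column 3 of }B)+x\,(\text{column 4 of }B).$$

Row 4 gives $c_{43}+O(x)$. Row 3 gives $c_{33}+xc_{34}$, and the terms of $c_{33}$ have already been computed accurately enough to be subtracted.

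The building blocks are classical. The group of ten products is Schönhage's identity [3, Lemma 6.1]. The groups of twelve are variants of Pan's aggregation of two products [8], in approximate form [9] and with implicit cancellation of correction terms [10]. What we add is their arrangement and the treatment of the last pair. We have not compared this arrangement with the details of Schönhage's algorithm of length 47. Every identity that we use is proved below.

## ALGORITHM

The indices $i,j$ always run over $1,2,3$. We write $\delta_{ij}$ for the Kronecker symbol and put $e_1=e_2=1$, $e_3=0$. The 46 products are denoted by the letters $P,Q,R,W$. Each is a linear form in $A$ times a linear form in $B$, in that order.

**1. Twelve products for $c_{14}$ and $c_{24}$.** Put $p_{ij}=a_{i1}+xe_ja_{j,i+1}$ and

$$P_{ij}=p_{ij}\,\big(b_{1j}+x^2b_{i+1,4}+x^3e_j\delta_{ij}b_{14}\big),\qquad P_j=\Big(\sum_i p_{ij}\Big)b_{1j}.$$

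In $D_j=\sum_iP_{ij}-P_j$ the terms containing $b_{1j}$ cancel, leaving

$$D_j=x^2\sum_i a_{i1}b_{i+1,4}+x^3e_j\Big(a_{j1}b_{14}+\sum_i a_{j,i+1}b_{i+1,4}\Big)+O(x^4).$$

The first sum does not depend on $j$, and the bracket equals $c_{j4}$. Hence

$$c_{j4}=x^{-3}(D_j-D_3)+O(x),\qquad j=1,2. \tag{1}$$

**2. Twelve products for $c_{41}$ and $c_{42}$.** This is the transpose of step 1, applied to the second outer product. Let $j'=1,3,4$ for $j=1,2,3$ respectively. Put $q_{ij}=b_{2j}+xe_ib_{j'i}$ and

$$Q_{ij}=\big(a_{i2}+x^2a_{4j'}+x^3e_i\delta_{ij}a_{42}\big)\,q_{ij},\qquad Q_i=a_{i2}\sum_j q_{ij}.$$

For $E_i=\sum_jQ_{ij}-Q_i$ we obtain

$$E_i=x^2\sum_j a_{4j'}b_{2j}+x^3e_i\Big(a_{42}b_{2i}+\sum_j a_{4j'}b_{j'i}\Big)+O(x^4).$$

The bracket equals $c_{4i}$, so

$$c_{4i}=x^{-3}(E_i-E_3)+O(x),\qquad i=1,2. \tag{2}$$

**3. Ten products for $c_{44}$.** Put

$$(u_{ij})=\begin{pmatrix}a_{41}&a_{42}&0\\ a_{43}&a_{44}&0\\ -a_{41}-a_{43}&-a_{42}-a_{44}&0\end{pmatrix},\qquad (v_{ij})=\begin{pmatrix}b_{14}&b_{24}&-b_{14}-b_{24}\\ b_{34}&b_{44}&-b_{34}-b_{44}\\ 0&0&0\end{pmatrix},$$

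$$R_{ij}=(a_{i3}+xu_{ij})(b_{3j}+xv_{ij}),\qquad R_0=\Big(\sum_i a_{i3}\Big)\Big(\sum_j b_{3j}\Big).$$

The constant term of $\sum_{i,j}R_{ij}$ is $R_0$. The coefficient of $x$ vanishes, because every column of $(u_{ij})$ and every row of $(v_{ij})$ sums to zero. The coefficient of $x^2$ is $\sum_{i,j}u_{ij}v_{ij}=c_{44}$. Thus

$$c_{44}=x^{-2}\Big(\sum_{i,j}R_{ij}-R_0\Big). \tag{3}$$

**4. Twelve products for $c_{43}$ and $c_{34}$.** Put

$$z_i=b_{i3}+xb_{i4},\qquad w_{i1}=a_{i4}+xa_{3i},\qquad w_{i2}=a_{i4},\qquad w_{i3}=a_{i4}+xa_{4i},$$

$$W_{ij}=w_{ij}\,\big(b_{4j}+xz_i+x^3\delta_{i3}\delta_{j1}b_{44}\big),\qquad W_j=\Big(\sum_i w_{ij}-x^2\delta_{j3}a_{44}\Big)b_{4j}.$$

For $F_j=\sum_iW_{ij}-W_j$ we have, exactly,

$$F_j=x\sum_i w_{ij}z_i+x^3\delta_{j1}w_{31}b_{44}+x^2\delta_{j3}a_{44}b_{43}.$$

Therefore $F_3-F_2=x^2\big(\sum_i a_{4i}z_i+a_{44}b_{43}\big)$, which gives

$$c_{43}=x^{-2}(F_3-F_2)+O(x). \tag{4}$$

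Likewise, since $w_{31}=a_{34}+O(x)$,

$$F_1-F_2=x^2\sum_i a_{3i}z_i+x^3w_{31}b_{44}=x^2\sum_i a_{3i}b_{i3}+x^3c_{34}+O(x^4).$$

The three unwanted terms $a_{3i}b_{i3}$ are known from steps 1–3 up to $O(x^2)$:

$$P_{33}=a_{31}(b_{13}+x^2b_{44}),\qquad Q_{33}=(a_{32}+x^2a_{44})b_{23},\qquad R_{33}=a_{33}b_{33}.$$

Consequently

$$c_{34}=x^{-3}(F_1-F_2)-x^{-1}(P_{33}+Q_{33}+R_{33})+O(x). \tag{5}$$

**5. The 3 × 3 block.** At $x=0$ the products $P_{ij},Q_{ij},R_{ij},W_{ij}$ become $a_{ik}b_{kj}$ for $k=1,2,3,4$. So, with no further multiplication,

$$c_{ij}=P_{ij}+Q_{ij}+R_{ij}+W_{ij}+O(x). \tag{6}$$

**6. Length, order and coefficients.** Formulas (1)–(6) express all sixteen entries of $C$ through $12+12+10+12=46$ products. They hold over the integers and never interchange an entry of $A$ with an entry of $B$, so they hold over every ring. All factors are polynomials in $x$, and no product vanishes at $x=0$. The highest pole in (1)–(6) is $x^{-3}$, so the polynomial order is 3.

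No matrix entry occurs twice in one factor, and no product occurs twice in the formula for one entry of $C$. Hence every nonzero coefficient has the form $\pm x^k$. The factors contain the following numbers of terms.

| Products | $P$ | $Q$ | $R$ | $W$ | Total |
|---|---|---|---|---|---|
| Left factors ($\alpha$) | 30 | 23 | 20 | 31 | 104 |
| Right factors ($\beta$) | 23 | 30 | 20 | 31 | 104 |

Formulas (1)–(6) contain $16+16+10+8+11+36=97$ nonzero coefficients $\gamma$. The total is $104+104+97=305$, and the theorem is proved. ∎

## DISCUSSION

The algorithm has the same length and polynomial order as that of [5]. It has fewer nonzero coefficients, and all of them are monomials. We have not tried to reduce the constant in the error $O(x)$, and we claim no gain in numerical accuracy.

The construction also accounts for the 18 multiplications saved against the classical 64. Computed directly, the seven entries in the last row and column of $C$ cost 28 multiplications. Here they cost ten: three for each of the three pairs and one for the corner. The only place where one group must cancel terms of another is formula (5). That formula is the reason for using $x^2$ rather than $x$ in $P_{33}$ and $Q_{33}$, whose errors must remain $O(x)$ after division by $x$.
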